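# Online maximum k-coverage: randomization beats every deterministic algorithm for large k

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online maximum $k$-coverage, sets are released one at a time, at most $k$ of them can be kept, and a set that is rejected or deleted is lost. The goal is to maximize the number of elements covered by the sets kept. The best published guarantee for large $k$ is $0.3178$, and the best published impossibility bound for deterministic algorithms tends to $1/2$. We first prove that, for every $\rho>4/9$ and all sufficiently large $k$, no deterministic algorithm is $\rho$-competitive. We next give a randomized algorithm that is $0.4599$-competitive against an oblivious adversary, for every $k$ and also with weighted elements. Besides its $k$ sets, it maintains numerical information on the elements seen. Hence, for large $k$, randomized algorithms are strictly stronger than deterministic ones, even if the latter remember the whole input and have unlimited computing power.

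## 1 Introduction

An instance of *maximum $k$-coverage* (M$k$C) consists of subsets $S_1,\dots,S_n$ of a universe $E$ of $m$ elements, together with an integer $k$. One looks for $k$ of these sets whose union is as large as possible. In WEIGHTED M$k$C, every element has a non-negative weight, and the weight of the union is to be maximized.

We work in the online model of Ausiello, Boria, Giannakos, Lucarelli and Paschos [1]. The sets are released one by one and $n$ is unknown. The current solution contains at most $k$ sets. A set can enter it only when it is released, and can never return once deleted.

As in [6], this restriction concerns the sets that can be used: an algorithm may retain information about the past. We allow several deletions in one step. This is only a convenience, since a deletion can always be postponed until room is needed.

Offline, the greedy algorithm has approximation ratio $1-1/e$ [11], and this is optimal unless P = NP [8].

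Online, Saha and Getoor [14] obtained competitive ratio $1/4$. The report [1] announces an asymptotic ratio of $1/3$, while the guarantee in its journal version [2] tends to $1/4$. The ratio $1/4$ extends to monotone submodular objectives [4, 5], and a budgeted version of the problem is studied in [13]. Chan, Huang, Jiang, Kang and Tang [6] gave a deterministic algorithm whose ratio tends to $0.3178$, and a randomized one with that ratio.

On the negative side, no deterministic algorithm does better than $k/(2k-1)$ [1, Proposition 2]; see also [4]. The authors of [1] suggest that a finer analysis could bring their algorithm closer to this bound. Chan et al. prove that $0.3178$ is asymptotically optimal among deterministic algorithms that change their solution only when its value strictly increases. Their bound does not cover algorithms that keep a currently useless set for later.

In the related streaming model, more than $k$ sets may be stored. There, $O(k/\varepsilon)$ sets suffice for a deterministic ratio of $1/2-\varepsilon$ [3, 12], and $1/2$ cannot be exceeded with small memory [9]. If the cardinality constraint is replaced by a partition matroid, the streaming threshold is $0.3178$, even for coverage [10].

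This leaves two questions for the model of [1]. Can a deterministic algorithm approach $1/2$? Does randomization help? We answer both for large $k$.

- In Section 2 we prove that the competitive ratio of deterministic algorithms is at most $4/9+o(1)$ as $k\to\infty$ (Theorem 1). Keeping $k$ sets is thus strictly weaker, for such algorithms, than storing $O(k)$ sets and choosing $k$ of them at the end.
- In Section 3 we give a randomized algorithm of ratio greater than $0.4599$, for every $k$ (Theorem 2). This exceeds $4/9=0.4444\ldots$, so the two classes of algorithms are separated (Corollary 1).

We do not claim that either constant is optimal.

We end this section with some notation. We write $SOL$ for the number of elements covered by the final solution of an algorithm, and $OPT$ for the offline optimum. A deterministic algorithm is *$\rho$-competitive* if $SOL\ge\rho\,OPT$ on every input. A randomized algorithm is $\rho$-competitive if $\mathbb E[SOL]\ge\rho\,OPT$ on every input fixed in advance. The *size* of a set is its number of elements, and $x^+=\max\{x,0\}$.

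## 2 Deterministic algorithms

This section is devoted to the following negative result.

**Theorem 1.** *For every $\rho>4/9$ there is a $k_0$ such that, for all $k\ge k_0$, no deterministic online algorithm is $\rho$-competitive for M$k$C.*

Suppose that such an algorithm exists. We may assume $\rho<1$ and write $\rho=1/(1+\alpha)$, where $0<\alpha<5/4$. At any moment, let $C$ be the set of elements covered by the current solution, and let $V=|C|$. Competitiveness will be used only through the next claim, which is the argument of [1, Proposition 2].

**Claim 1.** *After any step, any $k-1$ or fewer released sets cover at most $\alpha V$ elements outside $C$.*

*Proof.* Suppose that they cover $z$ such elements. Consider the input that ends by releasing $C$ itself, repeated if necessary so that $n\ge k$. Then $SOL\le V$ and $OPT\ge V+z$. Hence $V+z\le(1+\alpha)V$. $\square$

Our adversary releases two kinds of sets. *Fresh sets* consist of new elements, and their size grows slowly, as in [6]. *Probes* consist of elements that are already covered.

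A probe that is kept occupies memory without improving the solution. A probe that is rejected becomes useful to the optimum once the algorithm loses its elements. The adversary offers larger and larger probes until the algorithm has kept probes on a quarter of the elements concerned, and resumes if they are deleted. We will show that every response to this is costly.

### 2.1 The adversary

**Parameters.** Let $\varepsilon$ be the reciprocal of an integer and let $\beta=1+\varepsilon$. Since $\alpha<5/4$, we can take $\varepsilon$ so small that

$$\delta=(1-\varepsilon)\,\frac{5/4-\varepsilon}{\alpha+\varepsilon}-\beta^3>0 .$$

Fix integers $J$, $K$ and $d$, with $d$ a multiple of 4, such that

$$J>\frac{3\beta}{\delta\varepsilon^4},\qquad \beta^{J-K}\le\varepsilon,\qquad d\ge\frac{\beta^J}{\varepsilon}.$$

These numbers depend only on $\alpha$, as will all constants hidden in $O(\cdot)$ in this section. Finally, let

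$$M=d^{k+1}\varepsilon^{-J},\qquad s_j=M\beta^j\quad(j\ge 0).$$

Fresh sets will have sizes $s_0,\dots,s_{J-1}$, which are multiples of $d^{k+1}$.

**Blocks and cells.** We regard each released set as first entering the solution. The algorithm then deletes sets one at a time, possibly including the new one, so that at most $k$ remain. The adversary keeps the following records.

- A fresh set forms a *block* of depth 0 and is the *owner* of that block.
- When a block is created, it is cut into $d$ *cells* of equal size. Each cell is initially *unguarded* and has *rank* 0.
- A probe is a union of unguarded cells of current blocks. When released, it becomes the *guard* of these cells.
- When a set is deleted, the cells that it guards become unguarded, and the blocks that it owns *end*.
- When a block ends, its unguarded cells *die* and retain their ranks. Each guarded cell becomes a new block, called a *child*. Its owner is its former guard, and its depth is one more than that of its parent.

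Thus the current blocks partition $C$. The only sets of the solution that contain a covered element are the owner of its block and the guard of its cell, if there is one. A dead element belongs to no set of the solution, and to no later fresh set or probe.

A current block is *full* if $d/4$ of its cells are guarded. If it has fewer guarded cells and its depth is less than $k$, its *candidate* is an unguarded cell of minimum rank, with ties broken in a fixed order. Other blocks have no candidate.

Probes will contain only candidates. Therefore a block never has more than $d/4$ guarded cells, and depths never exceed $k$. All cell sizes are integers, and they are at most $s_J/d\le\varepsilon M$.

---

**PROCEDURE PROBE**

1. **while**, for some $j\in\{1,\dots,K\}$, the family $\mathcal C$ of all candidates of rank $j-1$ has total size at least $\sqrt k\,M$ **do**
2. &emsp; **if** some union $P$ of cells of $\mathcal C$ with $s_j\le|P|<s_{j+1}$ has never been released **then**
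3. &emsp;&emsp; release $P$, let the algorithm respond, and update the records;
4. &emsp; **else** declare $\mathcal C$ a *group* of rank $j$, and give rank $j$ to all its cells.

---

The procedure terminates. It creates no element and releases no set twice. Moreover, there are finitely many cells, and the rank of each is raised at most $K$ times.

**Sets left to the optimum.** The adversary also maintains a growing family $\mathcal D$, initially empty. Attach each dead cell of positive rank to the last group that it joined. After each call of PROBE, repeat the following for as long as possible. If the unused dead cells attached to a group of rank $j$ have total size at least $s_j$, choose an inclusion-minimal subfamily of total size at least $s_j$. Add its union to $\mathcal D$ and mark its cells as used.

This union has size less than $s_j+\varepsilon M\le s_{j+1}$, so it had been released by the time the group was declared. Hence $\mathcal D$ consists of pairwise disjoint released sets, all disjoint from $C$.

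**Phases.** There are $J$ phases, numbered $0,\dots,J-1$. During phase $i$, put

$$X=\sum_{P\in\mathcal D}(|P|-s_i)^+ .$$

The adversary tests the inequality

$$(\alpha+\varepsilon)(V+s_i)\ \ge\ (1-\varepsilon)(k-1)s_i+X. \tag{1}$$

If (1) holds, the phase ends. Otherwise, the adversary releases one fresh set of size $s_i$, calls PROBE, updates $\mathcal D$, and tests (1) again.

**Claim 2.** *Every phase ends after at most $3k/\varepsilon^2$ fresh sets.*

*Proof.* In phase $i$, call a member of $\mathcal D$ *large* if its size exceeds $s_i$. Let $N$ be the number of large members. Their total size is $Ns_i+X$.

We first show that $N\le k-1$ at every test. This holds initially, and starting a new phase cannot increase $N$. Suppose that (1) fails at a test with values $V$, $X$ and $N\le k-1$, and that there are at least $k$ large members at the next test. Choose $k-1$ of them, including the $N$ earlier ones. They contain at least $(k-1)s_i+X$ uncovered elements. Only one fresh set was released between the tests, so the algorithm now covers at most $V+s_i$ elements. Claim 1 gives $\alpha(V+s_i)\ge(k-1)s_i+X$, contradicting the failure of (1).

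Now consider any test at which (1) fails. By Claim 1, the large members have total size at most $\alpha V$, and in particular $X\le\alpha V$. The failure of (1) then gives $\varepsilon V<ks_i$. Hence the union $U$ of $C$ and the large members satisfies

$$|U|\le(1+\alpha)V<3ks_i/\varepsilon .$$

Suppose that $3k/\varepsilon^2$ fresh sets have been released in this phase. They are disjoint, so on average they contain fewer than $\varepsilon s_i$ elements of $U$. Take the $k-1-N$ that contain the fewest, together with the $N$ large members. These sets cover at least $(1-\varepsilon)(k-1)s_i+X$ elements outside $C$. By Claim 1, inequality (1) holds, a contradiction. $\square$

Consequently, the total number $W$ of released elements satisfies

$$W\le\frac{3k}{\varepsilon^2}\sum_{i<J}s_i\le\frac{3k\,s_J}{\varepsilon^3}=O(kM). \tag{2}$$

The children of a block contain at most a quarter of its elements. Therefore the blocks of depth $t$ created during the whole process have total size at most $4^{-t}W$.

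### 2.2 Analysis

The *height* of a block is the largest rank that its candidate has had so far at an evaluation of line 1 of PROBE. It is 0 if there has been no such candidate. For a block $B$ of final height $h$, put $\sigma(B)=s_h$. Let $o(B)$ be the size of the owner of $B$.

**Claim 3.** *Every guard of a cell of $B$ has size less than $\beta^2\sigma(B)$. If $B$ ends, then at least $3d/4$ of its cells die with rank at least the final height of $B$.*

*Proof.* A probe that contains a candidate of rank $j-1\le h$ has size less than $s_{j+1}\le s_{h+2}$. This proves the first statement.

Call a cell *low* if it is guarded or its rank is below the current height. We show that $B$ never has more than $d/4$ low cells. Initially it has none. Their number can increase in only two ways: the height increases, or a candidate that is not low receives a guard.

When the height increases, the candidate has rank equal to the new height. Its rank is minimum among the unguarded cells, so all low cells are guarded. There are therefore fewer than $d/4$ of them.

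Just before a candidate that is not low receives a guard, all low cells are guarded for the same reason. There are fewer than $d/4$ of them, and the probe adds only one.

When $B$ ends, all cells that are not low die with the required rank. $\square$

We now assign to each element $u$ a *balance* $g_u(r)$ for every real $r\ge s_0$. For $s_i\le r<s_{i+1}$ and $i<J$, it is determined by the status of $u$ at the end of phase $i$:

$$g_u(r)=\begin{cases}
0 & \text{if } u \text{ has not been released},\\[1mm]
\dfrac54-\dfrac{\beta^2r}{o(B)}-\dfrac{r}{4\sigma(B)} & \text{if } u \text{ is in the current block } B,\\[3mm]
-\left(1-\dfrac r{s_j}\right)^+ & \text{if } u \text{ is in a dead cell of rank } j .
\end{cases}$$

For $r\ge s_J$ we put $g_u(r)=-1$. The next claim shows that competitiveness forces a positive total balance in every phase when $k$ is large. The one after it shows that the balances have a non-positive total after discounting.

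**Claim 4.** *If $s_i\le r<s_{i+1}$ and $i<J$, then $\sum_u g_u(r)\ge\delta ks_i-O(\sqrt k\,M)$.*

*Proof.* All quantities refer to the end of phase $i$, except $\sigma(B)$, which uses the final height.

Let every set of the solution distribute one unit equally among its elements. By Claim 3,

$$\sum_{B\text{ current}}\frac{|B|}{o(B)}+\sum_{B\text{ full}}\frac{|B|}{4\beta^2\sigma(B)}\le k .$$

Hence the terms $\beta^2r/o(B)$ of all covered elements, together with the terms $r/(4\sigma(B))$ of elements in full blocks, add up to at most $\beta^2rk\le\beta^3ks_i$.

It remains to bound the terms $r/(4\sigma(B))$ of the other current blocks. If the candidate of $B$ has rank $K$, then $r/\sigma(B)\le\beta^{J-K}\le\varepsilon$. Such blocks contribute at most $\varepsilon V$. Since PROBE has terminated, blocks with a candidate of smaller rank have total size at most $dK\sqrt k\,M$. Blocks of depth $k$ have total size at most $4^{-k}W=O(M)$. As $r/\sigma(B)\le\beta^J$, these last two kinds contribute $O(\sqrt k\,M)$.

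We turn to the dead elements. Those of rank 0 have balance 0. An element of $P\in\mathcal D$ has balance at least $-(1-s_i/|P|)^+$, so the members of $\mathcal D$ contribute at least $-X$.

All cells ever created have total size at most $4W/3$, and each joins at most $K$ groups. Every group has size at least $\sqrt k\,M$, so by (2) there are $O(\sqrt k)$ groups. The unused dead cells attached to one group have total size less than $s_K=O(M)$. Thus the remaining dead elements contribute at least $-O(\sqrt k\,M)$.

In all,

$$\sum_u g_u(r)\ge\left(\tfrac54-\varepsilon\right)V-\beta^3ks_i-X-O(\sqrt k\,M).$$

Multiply (1) by $(5/4-\varepsilon)/(\alpha+\varepsilon)$, which exceeds 1. By the definition of $\delta$,

$$\left(\tfrac54-\varepsilon\right)V\ge(\beta^3+\delta)ks_i+X-O(M),$$

and the claim follows. $\square$

For $q>0$, let $\Lambda(q)=1-q+q\ln q$ if $q\le1$, and $\Lambda(q)=0$ otherwise. This function is non-increasing and takes values in $[0,1]$. Direct calculation gives, for all $q,b,\sigma>0$,

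$$\Lambda(q)=\max_{T\ge0}\left(1-e^{-T}-qT\right),\qquad
\int_b^\infty\left(1-\frac r\sigma\right)^+\frac{dr}{r^2}=\frac{\Lambda(b/\sigma)}{b}. \tag{3}$$

**Claim 5.** *If a block $B$ is created in phase $i$ and $a=s_i$, then*

$$\frac a{|B|}\sum_{u\in B}\int_a^\infty g_u(r)\,\frac{dr}{r^2}\ \le\ 2\Lambda\!\left(\frac{\beta^2a}{o(B)}\right). \tag{4}$$

*Proof.* We proceed by induction on decreasing depth. Let $b=s_{i'}$ if $B$ ends in phase $i'$, and $b=s_J$ if it never ends. Put

$$p=\frac{\beta^2a}{o(B)},\qquad q=\frac b{\sigma(B)},\qquad T=\ln\frac ba\ge0 .$$

We first show that

$$\sum_{u\in B}\int_b^\infty g_u(r)\,\frac{dr}{r^2}\le-\frac{|B|\,\Lambda(q)}{4b}. \tag{5}$$

If $B$ never ends, the left-hand side is $-|B|/b$ and (5) holds.

Otherwise, by Claim 3 and (3), at least three quarters of the elements of $B$ die and contribute at most $-\Lambda(q)/b$ each. The convention $g_u(r)=-1$ for $r\ge s_J$ only lowers these contributions. Other dead elements contribute at most 0.

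At most one quarter of the elements pass to children, whose owners have size less than $\beta^2\sigma(B)$. By induction and the monotonicity of $\Lambda$, each child $B'$ contributes at most $2|B'|\Lambda(q)/b$. Since $-\frac34+\frac14\cdot2=-\frac14$, we obtain (5).

For $a\le r<b$, every element of $B$ has balance $\frac54-\beta^2r/o(B)-r/(4\sigma(B))$. Integrating and adding (5), we find that the left-hand side of (4) is at most

$$\frac54\left(1-e^{-T}\right)-pT-\frac{e^{-T}}4\bigl(qT+\Lambda(q)\bigr).$$

By (3), $qT+\Lambda(q)\ge1-e^{-T}$. With $x=e^{-T/2}\in(0,1]$, the last expression is therefore at most

$$\frac{(1-x^2)(5-x^2)}4-pT
=2(1-x)-\frac{(1-x)^3(3+x)}4-pT
\le2\left(1-e^{-T/2}-\frac{pT}2\right).$$

By (3) again, this is at most $2\Lambda(p)$. $\square$

*Proof of Theorem 1.* The blocks of depth 0 partition the released elements. Each has $o(B)=a$, so the right-hand side of (4) is $2\Lambda(\beta^2)=0$. The range $r\ge s_J$ contributes $-1/s_J$ for each element. Hence, by (2),

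$$\int_{s_0}^{s_J}\sum_u g_u(r)\,\frac{dr}{r^2}\le\frac W{s_J}\le\frac{3k}{\varepsilon^3}.$$

On the other hand, $\int_{s_i}^{s_{i+1}}dr/r^2=\varepsilon/(\beta s_i)$. By Claim 4, the same integral is at least

$$\frac{J\delta\varepsilon}{\beta}\,k-O(\sqrt k).$$

We chose $J$ so that $J\delta\varepsilon/\beta>3/\varepsilon^3$. The two bounds are therefore incompatible for all sufficiently large $k$. $\square$

Coverage functions are monotone and submodular. Theorem 1 thus also lowers from $1/2$ to $4/9$ the deterministic bound of [4] for monotone submodular maximization with preemption under a cardinality constraint.

## 3 Randomized algorithms

We now show that randomization overcomes the bound of Theorem 1. Like the sieve algorithm of [3], our algorithm runs one process for each possible threshold. Each process buys fractions of sets using element prices that decrease with coverage, as in online primal-dual algorithms for concave objectives [7]. The solution consists of $k$ independent samples from all purchases made at thresholds above a moving level.

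Purchases at high thresholds must be kept in case the level rises, and they take up room in the meantime. The price function is chosen to control this overhead. Let $L>0$ satisfy $\cosh L=e$, and define for $y\ge0$

$$f(y)=\sinh\bigl((L-y)^+\bigr),\qquad F(y)=\int_0^yf(z)\,dz=e-\cosh\bigl((L-y)^+\bigr).$$

We also use the constants

$$\gamma=e^{1/2-L}=\sqrt e\left(e-\sqrt{e^2-1}\right)=0.31428\ldots,\qquad c=1-\gamma(e-1)=0.45996\ldots$$

Note that $\gamma e<1$.

The algorithm maintains a *load* $Y_u(t)$ for every element $u$ and real number $t$. It has $k$ *slots*, each containing a set and a real *label*. Several slots may contain the same set, and the solution consists of the sets in the slots. Empty sets are ignored.

---

**ALGORITHM R-M$k$C**

1. All loads are 0; all slots are empty and have label $-\infty$;
2. **for** each released set $S_i$ **do**
3. &emsp; for every $t$, let $x_i(t)$ be the least $x\ge0$ such that $\sum_{u\in S_i}f(Y_u(t)+x)\le e^t$;
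4. &emsp; for every $t$ and every $u\in S_i$, add $x_i(t)$ to $Y_u(t)$;
5. &emsp; let $\ell_i$ be the largest $\ell$ such that $\sum_{j\le i}\int_\ell^\infty x_j(t)\,dt=k$;
6. &emsp; **for** each slot whose label is less than $\ell_i$ **do**
7. &emsp;&emsp; put $S_i$ in the slot, and independently draw its new label from $[\ell_i,\infty)$ with density proportional to $x_i$.

---

The functions $x_i$ are continuous, take values in $[0,L]$, and vanish for large $t$. Moreover, $x_1(t)\to L$ as $t\to-\infty$. Hence the levels $\ell_i$ exist, and they are non-decreasing in $i$. Only the contents of the slots are random.

**Theorem 2.** *For every $k\ge1$, ALGORITHM R-M$k$C is $c$-competitive against an oblivious adversary, where $c>0.4599$.*

*Proof.* Let $\ell$ be the final level and let $Y_u$ denote the final loads. Put $y_u=\int_\ell^\infty Y_u(t)\,dt$.

**Claim 6.** $\mathbb E[SOL]\ge\sum_u\left(1-e^{-y_u}\right)$.

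*Proof.* We show by induction that, after step $i$, a given slot contains $S_j$ with label $t$ with density $x_j(t)/k$, for $j\le i$ and $t\ge\ell_i$. This is clear for $i=1$. At a later step, contents with label at least $\ell_i$ are unchanged. The slot is refilled with probability

$$1-\frac1k\sum_{j<i}\int_{\ell_i}^\infty x_j(t)\,dt=\frac1k\int_{\ell_i}^\infty x_i(t)\,dt,$$

so line 7 gives $S_i$ the required density. If this integral is zero, line 7 is executed with probability zero.

At the end, each slot therefore covers $u$ with probability $y_u/k$. The slots are independent, so $u$ is uncovered with probability $(1-y_u/k)^k\le e^{-y_u}$. $\square$

We next bound the optimum. For all $i$ and $t$,

$$\sum_{u\in S_i}f(Y_u(t))\le e^t, \tag{6}$$

because this holds after step $i$ and loads never decrease. Also,

$$e^t\sum_i x_i(t)\le\sum_uF(Y_u(t)). \tag{7}$$

Indeed, as $x$ increases from 0 to $x_i(t)$ in line 3, the sum $\sum_{u\in S_i}F(Y_u(t)+x)$ grows at rate at least $e^t$.

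Define

$$p_u=\gamma\int_0^1e^{-t}f(Y_u(\ell+t))\,dt,\qquad q_u=\gamma\int_0^\infty e^{-t}F(Y_u(\ell+t))\,dt .$$

By (6), $\sum_{u\in S_i}p_u\le\gamma e^\ell$ for every $i$. By (7) and line 5, $\sum_uq_u\ge\gamma e^\ell k$. Let $O$ be the set of elements covered by an optimal solution. It is a union of at most $k$ released sets, so $\sum_{u\in O}p_u\le\sum_uq_u$. Therefore

$$c\cdot OPT\le\sum_{u\in O}(c-p_u+q_u)+\sum_{u\notin O}q_u . \tag{8}$$

By Claim 6, it suffices to bound the term of each element $u$ in (8) by $1-e^{-y_u}$. We first handle thresholds spaced one unit apart.

**Claim 7.** *For every non-negative sequence $z_0,z_1,\dots$ with finitely many non-zero terms,*

$$\sum_{j\ge0}e^{-j-1}F(z_j)\le1-\exp\Bigl(-\sum_{j\ge0}z_j\Bigr).$$

*Proof.* We use induction on the length of the sequence, the zero sequence being trivial. Put $v=\exp(-\sum_{j\ge1}z_j)$. By the induction hypothesis for $z_1,z_2,\dots$, it is enough to show that

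$$\frac{F(z_0)}e+\frac{1-v}e\le1-e^{-z_0}v .$$

Both sides are affine in $v\in[0,1]$, so we check the endpoints. For $v=0$, the inequality is $F(z_0)\le e-1$, which holds.

For $v=1$, it is $F(z_0)\le e(1-e^{-z_0})$. If $z_0\le L$, this follows from $\cosh(L-z_0)\ge e^{-z_0}\cosh L$. It extends to $z_0>L$ because $F$ is constant there. $\square$

**Claim 8.** *For every element $u$, both $q_u$ and $c-p_u+q_u$ are at most $1-e^{-y_u}$.*

*Proof.* For $t\in[0,1)$, let

$$z_j(t)=\min\{Y_u(\ell+t+j),L\},\qquad Z(t)=\sum_{j\ge0}z_j(t).$$

Truncation at $L$ changes the value of neither $f$ nor $F$, and $\int_0^1Z(t)\,dt\le y_u$. We apply Claim 7, the bound $\gamma e<1$, and Jensen's inequality:

$$q_u=\gamma\int_0^1e^{-t}\sum_{j\ge0}e^{-j}F(z_j(t))\,dt\le\int_0^1\left(1-e^{-Z(t)}\right)dt\le1-e^{-y_u}.$$

For the second bound, fix $t$ and omit it from the notation. Since $z_0\le L$,

$$F(z_0)-f(z_0)=e-e^{L-z_0}.$$

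Claim 7 applied to $z_1,z_2,\dots$, together with $e^{L-z_0}\ge1$, gives

$$\sum_{j\ge1}e^{-j}F(z_j)\le1-e^{-(Z-z_0)}\le e^{L-z_0}-e^{L-Z}.$$

We add these two relations, multiply by $\gamma e^{-t}$, and integrate over $[0,1]$:

$$q_u-p_u\le\gamma\int_0^1e^{-t}\left(e-e^{L-Z(t)}\right)dt=\gamma(e-1)-\int_0^1e^{1/2-t-Z(t)}\,dt .$$

By Jensen's inequality, the last integral is at least $\exp(-\int_0^1Z(t)\,dt)\ge e^{-y_u}$. Since $\gamma(e-1)=1-c$, the claim follows. $\square$

Combining (8) with Claims 8 and 6 gives $c\cdot OPT\le\mathbb E[SOL]$, and Theorem 2 is proved. $\square$

The continuum of thresholds can be avoided. Fix $0<\theta\le1$, and in line 3 use the threshold $e^{(j+1)\theta}$ for all $t\in[j\theta,(j+1)\theta)$. Then (7) remains true and (6) loses a factor $e^\theta$. Hence

$$c\cdot OPT\le\sum_u\left((c-p_u)^++e^\theta q_u\right)\le e^\theta\,\mathbb E[SOL].$$

Only $O((k+\log m)/\theta)$ intervals matter, since $\ell_1\ge-O(k)$ and all $x_i$ vanish above $\ln(m\sinh L)$. For each of them, line 3 solves one monotone equation in one variable.

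Weights cause no difficulty. Multiply the term of each element by its weight, both in line 3 and in every sum over elements in the proof, and ignore sets of weight zero. Claims 7 and 8 are unaffected, which gives the following.

**Theorem 3.** *For every $k\ge1$, WEIGHTED M$k$C has a randomized $c$-competitive algorithm against an oblivious adversary.*

Theorem 1 with $\rho=0.445$ and Theorem 2 now yield the separation.

**Corollary 1.** *For all sufficiently large $k$, M$k$C has a randomized $0.4599$-competitive algorithm against an oblivious adversary, but no deterministic $0.445$-competitive algorithm.*

## 4 Conclusions

For large $k$, deterministic algorithms for online M$k$C cannot approach the ratio $1/2$, and randomized algorithms do strictly better than all of them. The exact ratios remain open. The asymptotic deterministic ratio is at least $0.3178$ by [6], and at most $4/9$ by Theorem 1. Since ALGORITHM R-M$k$C prices individual elements, it is also natural to ask whether the separation holds for general monotone submodular objectives given by a value oracle.

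## References

[1] G. Ausiello, N. Boria, A. Giannakos, G. Lucarelli, and V. Th. Paschos. Online maximum $k$-coverage. Cahier du LAMSADE 299, 2010.

[2] G. Ausiello, N. Boria, A. Giannakos, G. Lucarelli, and V. Th. Paschos. Online maximum $k$-coverage. *Discrete Applied Mathematics*, 160:1901–1913, 2012.

[3] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD'14*, 2014.

[4] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. In *SODA'15*, 2015.

[5] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. In *IPCO'14*, 2014.

[6] T-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal: randomization beats 1/4 for partition matroids. In *SODA'17*, 2017. arXiv:1610.07770.

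[7] N. R. Devanur and K. Jain. Online matching with concave returns. In *STOC'12*, 2012.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45:634–652, 1998.

[9] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023. arXiv:2003.13459.

[10] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[11] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. *Naval Research Logistics*, 45:615–627, 1998.

[12] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. In *ICML'19*, 2019.

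[13] D. Rawitz and A. Rosén. Online budgeted maximum coverage. In *ESA'16*, 2016.

[14] B. Saha and L. Getoor. On maximum coverage in the streaming model & application to multi-topic blog-watch. In *SDM'09*, pages 697–708, 2009.
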